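\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\mX}{\mathcal X}
\newcommand{\mU}{\mathcal U}
\newcommand{\pl}{\underline p}
\newcommand{\pu}{\overline p}
\newcommand{\Reg}{\mathrm{Reg}}

\title{A Short Proof of the Structure Theorem\\ for Utility-Fair Contextual Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chen, Simchi-Levi and Wang on the structure of the optimal contextual pricing policy under utility fairness. The original proof uses discretization, Lagrange multipliers and compactness in a function space. Ours makes one comparison: the pointwise median of the optimal policy and two straight lines is fair and earns at least as much from every customer. The optimal policy therefore lies between the lines, and all conclusions of the theorem follow. We also revisit demand learning. A countability argument proves the same authors' $\Omega(T^{2/3})$ regret lower bound in the stronger form $\Omega(T)$. Their guarantee of exact fairness with $\widetilde O(T^{2/3})$ regret is thus false as stated, and we prove a corrected version for a simpler algorithm.

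\medskip\noindent\emph{Key words:} Contextual pricing, Demand learning, Lipschitz constraint, Utility fairness
\end{abstract}

\section{Introduction}

A seller who observes customer features can raise revenue by personalizing prices, but comparable customers may then pay very different amounts. Chen, Simchi-Levi and Wang (2023), henceforth CSW, proposed \emph{utility fairness} to limit this effect. It requires the prices of two customers to differ by at most $\delta_0$ times the difference of their baseline utilities. Prices can then no longer be optimized one customer at a time, and the seller faces an infinite-dimensional problem that need not be concave.

The main structural result of CSW, their Theorem 1, describes the solution. The optimal price increases with utility. It rises at the largest permitted rate wherever it differs from the unconstrained optimal price, and it is linear when $\delta_0$ is small. The proofs of their other three theorems all invoke this result. Our contributions are as follows.\footnote{All theorem numbers of CSW, and all comments on their statements, refer to the arXiv version of November 2023.}

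\begin{enumerate}
\item We prove the structure theorem in full, with the same threshold on $\delta_0$ and including the threshold itself (Sec.~\ref{sec:structure}). The key step is a \emph{two-line lemma}, which traps the optimal policy between two explicit affine functions. The proof uses only one-variable calculus and the fact that a Lipschitz function is the integral of its derivative.

\item We prove the regret lower bound of CSW, their Theorem 3, with $T$ in place of $T^{2/3}$ (Sec.~\ref{sec:lower}). No divergence calculation is needed.

\item It follows that the learning guarantee of CSW, their Theorem 4, cannot be proved as stated. We give a replacement (Sec.~\ref{sec:algo}--\ref{sec:upper}). It has the same regret rate, covers every $\delta_0$, and needs no bandit phase. Its fairness guarantee is exact in dimension one and approximate otherwise.
\end{enumerate}

The three proofs are independent of one another. The complete proof of the structure theorem is Appendix~\ref{app:structure}.

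\section{Related Works}

\noindent\textbf{Fairness in pricing.}
Fairness as a Lipschitz condition goes back to Dwork et al.\ (2012). Das et al.\ (2022) apply it to pricing over finitely many segments, and bound its cost by clipping the unconstrained prices to bands around a pivot. Fairness between customer groups under demand learning is studied by Chen et al.\ (2021), Xu et al.\ (2023) and Liu and Sun (2025). The model used here and the statement of Theorem~\ref{thm:structure} are due to CSW.

\medskip\noindent\textbf{The original proof.}
The only earlier proof of the structure theorem that we know is that of CSW. It bounds the revenue lost by discretizing utilities, and establishes four properties of the Lagrange multipliers of the discrete problem. The Arzel\`a--Ascoli theorem then gives uniform convergence of the discrete solutions. One further limiting argument transfers the information on slopes, and another reaches the threshold value of $\delta_0$. None of these steps appears below. We keep one ingredient, the elementary growth bound on the unconstrained price from their Lemma 4, and reprove it by their argument.

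\medskip\noindent\textbf{Pointwise improvement.}
Truncating a function to bring it closer to a target is a familiar device in shape-restricted estimation; see, for example, Chatterjee and Lafferty (2015). The closest argument in the fairness literature is Theorem 3 of Xue et al.\ (2026). It improves a two-armed Lipschitz policy pointwise, using the extremal extensions of McShane (1934) from the decision boundary. There the reward is linear in the policy, so the preferred direction of change is fixed at each context. In pricing, a change can overshoot the revenue peak. The second of our two lines prevents this.

\section{Models and Assumptions}

A customer has a context $x\in\mX\subseteq\mathbb R^d$, drawn from $P_\mX$, and a baseline utility $u=x^\top\theta_0$. At a price $p\in[\pl,\pu]\subseteq[0,1]$, the demand $y\in[0,1]$ has mean $f(u-ap)$, where $f$ is a known link function and $a>0$. The expected revenue is
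\[
r_u(p)=p\,f(u-ap).
\]
In the notation of CSW, $a=\alpha_0/2$; see Remark~\ref{rem:normal}.

\begin{assumption}[Bounded utilities]\label{as:bounded}
The utilities range over a nondegenerate compact interval $\mU$, the support of their law $P_\mU$. For all $u\in\mU$ and $p\in[\pl,\pu]$ we have $|u-ap|\le\widetilde B$.
\end{assumption}

\begin{assumption}[Smooth and unimodal revenue]\label{as:unimodal}
On $[-\widetilde B,\widetilde B]$ the link is twice differentiable, with $|f|,|f'|,|f''|\le L_f$. For each $u\in\mU$, the function $r_u$ has a unique maximizer $p^*(u)\in(\pl,\pu)$. It is non-decreasing to the left of $p^*(u)$ and non-increasing to the right.
\end{assumption}

CSW write $[-B,B]$ for the interval of utilities, and restrict it to the support in their proof. They also assume that $P_\mU$ has a bounded density and that $r_u$ falls quadratically away from its peak. Our positive results need neither condition, and our lower-bound instances satisfy both.

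\subsection{Fair pricing policies}

\begin{definition}[Utility fairness; CSW]
A policy $\pi:\mX\to[\pl,\pu]$ is $\delta_0$-UF, where $\delta_0>0$, if $|\pi(x)-\pi(x')|\le\delta_0|(x-x')^\top\theta_0|$ for all $x,x'\in\mX$.
\end{definition}

The fair policies are thus the maps $\pi(x)=\varpi(x^\top\theta_0)$ with $\varpi$ in the class $\mathcal F$ of $\delta_0$-Lipschitz functions from $\mU$ to $[\pl,\pu]$.

\section{Structure of the optimal fair pricing policy}\label{sec:structure}

With full information, the seller solves
\begin{equation}\label{eq:opt}
R(\delta_0)=\max_{\varpi\in\mathcal F}\int_\mU r_u(\varpi(u))\,\mathrm dP_\mU(u).
\end{equation}
The two constants of CSW are
\begin{equation}\label{eq:sigma}
\sigma_u=\inf_{|z|\le\widetilde B}\big\{f'(z)-a\pu\,|f''(z)|\big\},
\qquad
M_r=\sup_{u,p}|r_u''(p)|.
\end{equation}
Throughout this section, Assumptions \ref{as:bounded} and \ref{as:unimodal} hold and $\sigma_u>0$. The unconstrained price then grows at a definite rate.

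\begin{lemma}[CSW]\label{lem:growth}
For $u<w$ in $\mU$, we have $p^*(w)-p^*(u)\ge(\sigma_u/M_r)(w-u)$.
\end{lemma}

Put $\kappa=\min\{\delta_0,\sigma_u/M_r\}>0$. The next lemma is the only place where optimality in \eqref{eq:opt} is used.

\begin{lemma}[Two-line lemma]\label{lem:lines}
Suppose that \eqref{eq:opt} has a unique solution $\varpi^*$, and fix $v\in\mU$. For every $u\in\mU$, the price $\varpi^*(u)$ lies between
\[
A(u)=\varpi^*(v)+\delta_0(u-v)
\qquad\text{and}\qquad
C(u)=p^*(v)+\kappa(u-v).
\]
\end{lemma}

Here ``between'' includes the endpoints and allows either order. We can now state the main result.

\begin{theorem}[CSW, Theorem 1]\label{thm:structure}
Let $\sigma_u>0$, and suppose that \eqref{eq:opt} has a unique solution $\varpi^*$. Then:
\begin{enumerate}
\item $\varpi^*$ is non-decreasing.
\item $\varpi^*$ has a derivative almost everywhere. At every interior point $v$ where the derivative exists and is less than $\delta_0$, we have $\varpi^*(v)=p^*(v)$.
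\item If $\delta_0\le\sigma_u/M_r$, then $\varpi^*(u)=\pi_0+\delta_0u$ on $\mU$ for a constant $\pi_0$, which equals $\varpi^*(0)$ when $0\in\mU$.
\end{enumerate}
\end{theorem}

We explain the idea, and give the proofs in Appendix~\ref{app:structure}. To the right of $v$, the line $A$ lies above $\varpi^*$ and the line $C$ lies below $p^*$. Passing to the median of $\varpi^*$, $A$ and $C$ can therefore only raise a price, and never raises it past $p^*$. To the left of $v$ the picture is reversed. The median is fair and loses no revenue, so it equals $\varpi^*$. This is Lemma~\ref{lem:lines}. Reading it near $u=v$ gives the slope of $\varpi^*$ at $v$, and with it the theorem.

\begin{remark}[Two by-products]
The proof shows that $\varpi^*(w)-\varpi^*(u)\ge\kappa(w-u)$ for $u<w$, so the policy is strictly increasing. Also, if each $r_u$ is strictly monotone on both sides of its peak, the conclusions hold for every solution of \eqref{eq:opt}, with no uniqueness assumption. Indeed, a median different from $\varpi^*$ would then earn strictly more on a nonempty relatively open subset of $\mU$, and such a set has positive probability.
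\end{remark}

\begin{remark}[Normalization]\label{rem:normal}
CSW display the demand as $f(u-\alpha_0p)$, but their definition of $\sigma_u$ and the proof of their Lemma 4 use $f(u-\alpha_0p/2)$. We follow the latter, so \eqref{eq:sigma} is exactly their constant. The two conventions cannot be mixed. Take $a=1$, $f(z)=(3-z)^{-7}$, $\mU=[-0.1,0.1]$, prices in $[0,0.55]$ and $\widetilde B=0.65$. Then $f'-\tfrac12a\pu|f''|=7(0.8-z)(3-z)^{-9}>0$, and each $r_u$ is strongly concave. Yet $p^*(u)=(3-u)/6$ is decreasing, and it solves \eqref{eq:opt} when $\delta_0\ge1/6$.
\end{remark}

\section{Fair pricing with incomplete information}

Now $\beta_0=(\theta_0,a)$ is unknown. In each period $t\le T$ the seller chooses a policy $\pi_t$ from past data, possibly at random. A fresh context $x_t\sim P_\mX$ arrives, and the seller observes the demand $y_t$ at the price $p_t=\pi_t(x_t)$. The regret is
\[
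\Reg_T=\sum_{t=1}^T\Big(R(\delta_0)-\E_{x\sim P_\mX}\big[r_{x^\top\theta_0}(\pi_t(x))\big]\Big).
\]

\begin{assumption}[Diverse contexts]\label{as:cov}
We have $\|x\|_2\le D$ on $\mX$, and $\mathrm{Cov}(x)\succeq\sigma_xI$ with $\sigma_x>0$.
\end{assumption}

\subsection{Lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $\delta_0\in(0,1/2]$ and let $f(z)=z$. There is a family of instances with $d=2$, differing only in $\theta_0$ and satisfying Assumptions \ref{as:bounded}--\ref{as:cov} with common constants, that has the following property. For every algorithm there is an instance on which, for every $T$, almost surely
\[
\Reg_T\ \ge\ \frac{\delta_0T}{768}\cdot\mathbf 1\{\pi_1,\dots,\pi_T\text{ are all $\delta_0$-UF}\}.
\]
In particular, if the algorithm uses only $\delta_0$-UF policies with probability at least $0.95$ on each instance, its worst-case expected regret is at least $\delta_0T/1000$.
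\end{theorem}

Theorem 3 of CSW asserts that some family of linear-demand instances forces expected regret $\Omega(T^{2/3})$ under the same fairness requirement. It is therefore a consequence of Theorem~\ref{thm:lower}. Their statement leaves the dimension free, although their construction has $d=1$. We claim no lower bound for $d=1$.

The reason for Theorem~\ref{thm:lower} is that a nonconstant fair policy reveals the direction of $\theta_0$ exactly, which finitely many noisy observations cannot do. The proof is in Appendix~\ref{app:lower}.

\begin{remark}[The learning guarantee of CSW]\label{rem:false}
Theorem 4 of CSW states that, when $\delta_0\le\sigma_u/M_r$, their algorithm is exactly fair and has regret $\widetilde O(T^{2/3})$, with probability tending to one. Our instances have $\delta_0=\sigma_u/M_r$ and meet its other hypotheses with the least-squares likelihood. Hence that statement is false. Its proof bounds $|(x-x')^\top(\widehat\theta-\theta_0)|$ by a multiple of $|(x-x')^\top\theta_0|$, a step that fails for $x-x'$ orthogonal to $\theta_0$.
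\end{remark}

\subsection{Algorithm design}\label{sec:algo}

By Theorem~\ref{thm:lower}, a guarantee in general dimension must allow some slack in fairness. We keep the exploration phase of CSW and replace their bandit phase by a single optimization. We also use their likelihood conditions, with the curvature bound imposed on a ball, as in their proof. Write $z=(x,-p)$.

\begin{assumption}[Likelihood]\label{as:lik}
The log-likelihood $\ell(y,z;\beta)$ is concave and twice continuously differentiable in $\beta\in\mathbb R^{d+1}$. At $\beta_0$, its gradient has mean zero given $z$ and norm at most $M_L$. Moreover, $-\nabla^2_\beta\ell\succeq\sigma_Lzz^\top$ whenever $\|\beta-\beta_0\|_2\le\rho_L$. The constants $M_L,\sigma_L,\rho_L$ are positive.
\end{assumption}

Extend $f$ continuously to $\mathbb R$ by constants outside $[-\widetilde B,\widetilde B]$. Let $\mathcal G$ be the class of $\delta_0$-Lipschitz maps $g:\mathbb R\to[\pl,\pu]$, and put $h_g(u,b)=g(u)f(u-b\,g(u))$. Set
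\[
n=\lceil T^{2/3}\rceil,\qquad
\sigma_0=\min\Big\{\sigma_x,\frac{(\pu-\pl)^2}{4}\Big\},\qquad
\epsilon=\frac{10M_L}{\sigma_L\sigma_0}\sqrt{\frac{(d+1)\ln T}{n}}.
\]

\noindent\textbf{Algorithm 1 (explore, then commit).}
\begin{enumerate}
\item In each of the first $n$ periods, use the constant policy $\pl$ or $\pu$, chosen by a fair coin.
\item Compute the maximum likelihood estimate $(\widehat\theta,\widehat a)$. Let $\widetilde\theta$ be the shortest vector within distance $\epsilon$ of $\widehat\theta$.
\item Choose $\widehat g\in\mathcal G$ to maximize $\widehat H(g)=\frac1n\sum_{t\le n}h_g(x_t^\top\widetilde\theta,\widehat a)$.
\item Use $\pi_t(x)=\widehat g(x^\top\widetilde\theta)$ in all remaining periods.
\end{enumerate}

The objective in step 3 depends on only $n$ values of $g$. These range over a compact polytope, so the maximum is attained.

\subsection{Fairness and regret analysis}\label{sec:upper}

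\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:bounded}--\ref{as:lik} hold, and let $\delta_0>0$. With probability $1-O(T^{-2})$, Algorithm 1 has both of the following properties.
\begin{enumerate}
\item \textbf{(Fairness.)} For all $t$ and all $x,x'\in\mX$,
\[
|\pi_t(x)-\pi_t(x')|\le\delta_0|(x-x')^\top\theta_0|+2\delta_0\epsilon\|x-x'\|_2 .
\]
If $d=1$, every $\pi_t$ is exactly $\delta_0$-UF.
\item \textbf{(Regret.)} $\Reg_T=O(T^{2/3}\sqrt{\ln T})$.
\end{enumerate}
The implied constants depend on the model parameters but not on $T$.
\end{theorem}

The slack is of order $T^{-1/3}\sqrt{\ln T}$, and Theorem~\ref{thm:lower} shows that it cannot be set to zero for $d=2$. The proof is in Appendix~\ref{app:upper}.

\section{Conclusions}

The structure of the optimal utility-fair policy follows from one pointwise comparison with two lines. The comparison does not involve the distribution of utilities, which explains why the threshold for linearity does not involve it either. Under demand learning, exact fairness can force linear regret, while a vanishing slack restores the rate $\widetilde O(T^{2/3})$. We have not determined the best trade-off between slack and regret.

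\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Chatterjee S, Lafferty J (2015) Adaptive risk bounds in unimodal regression. arXiv:1512.02956.
\item Chen X, Lyu J, Zhang X, Zhou Y (2021) Fairness-aware online price discrimination with nonparametric demand models. arXiv:2111.08221.
\item Chen X, Simchi-Levi D, Wang Y (2023) Utility fairness in contextual dynamic pricing with demand learning. arXiv:2311.16528. Journal version: \emph{Management Science} 72(3):2619--2633.
\item Das S, Dhamal S, Ghalme G, Jain S, Gujar S (2022) Individual fairness in feature-based pricing for monopoly markets. arXiv:2202.12844.
\item Dwork C, Hardt M, Pitassi T, Reingold O, Zemel R (2012) Fairness through awareness. \emph{Proc.\ ITCS}, 214--226.
\item Hoeffding W (1963) Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.} 58:13--30.
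\item Liu P, Sun WW (2025) Fairness-aware contextual dynamic pricing with strategic buyers. arXiv:2501.15338.
\item Massart P (1990) The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann.\ Probab.} 18:1269--1283.
\item McShane EJ (1934) Extension of range of functions. \emph{Bull.\ Amer.\ Math.\ Soc.} 40:837--842.
\item Xu J, Qiao D, Wang Y-X (2023) Doubly fair dynamic pricing. \emph{Proc.\ AISTATS}, PMLR 206.
\item Xue G, Wang F, Jiang F, Zhao Z, Yu Y (2026) Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979.
\end{list}}

\appendix
\bigskip
\begin{center}{\Large\bf Appendix: proofs}\end{center}

\section{Proofs of the results in Sec.~\ref{sec:structure}}\label{app:structure}

\subsection{Proof of Lemma \ref{lem:growth}}

By \eqref{eq:sigma},
\[
\partial_u r_u'(p)=f'(u-ap)-ap\,f''(u-ap)\ge\sigma_u .
\]
The peaks are interior, so $r_u'(p^*(u))=r_w'(p^*(w))=0$. The mean value theorem in $u$ gives $r_w'(p^*(u))\ge\sigma_u(w-u)>0$, and so $p^*(u)<p^*(w)$ by unimodality. The mean value theorem in $p$ now gives
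\[
\sigma_u(w-u)\le r_w'(p^*(u))-r_w'(p^*(w))\le M_r\big(p^*(w)-p^*(u)\big).
\]
In particular $M_r>0$, and the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:lines}}

Let $g$ be the pointwise median of $\varpi^*$, $A$ and $C$. It is formed from $\delta_0$-Lipschitz functions by maxima and minima, so it is $\delta_0$-Lipschitz.

At a point $u\ge v$, fairness gives $A\ge\varpi^*$ and Lemma~\ref{lem:growth} gives $C\le p^*$. Thus two of the three numbers, $\varpi^*$ and $A$, are at least $\varpi^*$. Two of them, $\varpi^*$ and $C$, are at most $\max\{\varpi^*,p^*\}$. Hence
\[
\varpi^*\le g\le\max\{\varpi^*,p^*\}.
\]
At a point $u\le v$ we have instead $A\le\varpi^*$ and $C\ge p^*$, and so $\min\{\varpi^*,p^*\}\le g\le\varpi^*$.

In both cases $g(u)$ lies between $\varpi^*(u)$ and $p^*(u)$. Therefore $g\in\mathcal F$, and unimodality gives $r_u(g(u))\ge r_u(\varpi^*(u))$ for every $u$. By uniqueness $g=\varpi^*$, which says that $\varpi^*$ lies between $A$ and $C$. \qed

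\subsection{Proof of Theorem \ref{thm:structure}}

By Lebesgue's theorem, the Lipschitz function $\varpi^*$ is differentiable almost everywhere and is the integral of its derivative. Let $v$ be any interior point of differentiability, and apply Lemma~\ref{lem:lines} at $v$.

If $\varpi^*(v)\ne p^*(v)$, then $C-A$ has constant sign near $v$. The function $\varpi^*-A$ lies between $0$ and $C-A$ and vanishes at $v$, so it has a local extremum there. Hence $(\varpi^*)'(v)=\delta_0$. This proves part 2.

If $\varpi^*(v)=p^*(v)$, both lines pass through $(v,\varpi^*(v))$. Every difference quotient of $\varpi^*$ at $v$ then lies between their slopes, $\kappa$ and $\delta_0$.

In both cases $\kappa\le(\varpi^*)'(v)\le\delta_0$. Integrating, we obtain
\[
\kappa(w-u)\le\varpi^*(w)-\varpi^*(u)\le\delta_0(w-u)\qquad\text{for all $u<w$ in $\mU$}.
\]
Part 1 follows because $\kappa>0$. Part 3 follows because $\kappa=\delta_0$ when $\delta_0\le\sigma_u/M_r$. \qed

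\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{The instances}

Let $x$ be uniform on $\mX=[1/2,3/4]^2$, let prices range over $[0,\delta_0]$, and let $a=1/(2\delta_0)$. Instance $s\in[0,1]$ has $\theta_0=(1-s,s)$ and Bernoulli demand. On every instance, $u$ has support $[1/2,3/4]$ and density at most $8$, the mean demand lies in $[0,3/4]$, and $\mathrm{Cov}(x)=I/192$. Moreover,
\[
r_u(\delta_0u)-r_u(p)=\frac{(p-\delta_0u)^2}{2\delta_0}.
\]
So the assumptions hold, with $\sigma_u=1$ and $M_r=1/\delta_0$. The unconstrained optimum $p^*(u)=\delta_0u$ is fair, so no period has negative regret. A constant policy loses at least $\delta_0\mathrm{Var}(u)/2\ge\delta_0/768$ per period.

\subsection{Fair runs use constant prices}

A policy that is fair for two different instances is constant. Indeed, it is constant along all segments of $\mX$ in two independent directions. It is therefore locally constant in the interior of the square, and by continuity constant on $\mX$.

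Fix an algorithm and a horizon $T$. A run is determined by the algorithm's random seed, the contexts and the demands. Let $E_s$ be the set of runs in which all policies are fair for instance $s$ and at least one is nonconstant. By the previous paragraph, the events $E_s$ are pairwise disjoint.

Let $Q$ be the law of a run when the demands are replaced by independent fair coins. Disjointness gives $Q(E_s)=0$ for all but countably many $s$. The law $P_s$ of a run on instance $s$ satisfies $P_s\le2^TQ$, so $P_s(E_s)=0$ for the same $s$. Since there are countably many horizons, a single $s\in[0,1]$ works for all $T$.

On that instance, almost every fair run uses only constant policies, and so has regret at least $\delta_0T/768$. The last assertion follows from $0.95/768>1/1000$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use two standard inequalities for $n$ independent, identically distributed samples. An average of variables in $[-M,M]$ differs from its mean by more than $\tau$ with probability at most $2e^{-n\tau^2/(2M^2)}$ (Hoeffding 1963). The empirical distribution function $F_n$ of a sample from $F$ satisfies $\Pr[\|F_n-F\|_\infty>\tau]\le2e^{-2n\tau^2}$ (Massart 1990). We may assume that $T$ is large enough for $\epsilon\le\rho_L$.

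\subsection{Estimation and fairness}

The estimation step is the usual localization argument for a concave likelihood. Put $\varphi(\beta)=\frac1n\sum_{t\le n}\ell(y_t,z_t;\beta)$. During exploration $p_t$ is independent of $x_t$, so $\E[z_tz_t^\top]\succeq\mathrm{Cov}(z_t)\succeq\sigma_0I$. Applying Hoeffding's inequality entry by entry, we have with probability $1-O(T^{-2})$ that
\[
\frac1n\sum_{t\le n}z_tz_t^\top\succeq\frac{\sigma_0}{2}I,
\qquad
\|\nabla\varphi(\beta_0)\|_2\le2M_L\sqrt{\frac{(d+1)\ln T}{n}}=\frac{\sigma_L\sigma_0\epsilon}{5}.
\]
On the sphere $\|\beta-\beta_0\|_2=\epsilon$, Taylor's formula then gives
\[
\varphi(\beta)-\varphi(\beta_0)\le\Big(\frac15-\frac14\Big)\sigma_L\sigma_0\epsilon^2<0 .
\]
By concavity, a maximizer exists and every maximizer lies inside the sphere. In particular $\theta_0$ is within $\epsilon$ of $\widehat\theta$, and so
\begin{equation}\label{eq:est}
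|\widehat a-a|\le\epsilon,\qquad
\|\widetilde\theta-\theta_0\|_2\le2\epsilon,\qquad
\|\widetilde\theta\|_2\le\|\theta_0\|_2 .
\end{equation}
Every policy used satisfies $|\pi_t(x)-\pi_t(x')|\le\delta_0|(x-x')^\top\widetilde\theta|$. The second bound in \eqref{eq:est} gives approximate fairness. The third gives exact fairness when $d=1$.

\subsection{Regret analysis}

Let $H(g)=\E_{P_\mU}[h_g(u,a)]$. Each member of $\mathcal F$ extends by constants to a member of $\mathcal G$, so $\max_{\mathcal G}H=R(\delta_0)$. With $L=L_f(1+\delta_0+a\delta_0)$, every $g\in\mathcal G$ satisfies
\begin{equation}\label{eq:lip}
|h_g(u,b)-h_g(u',a)|\le L_f|b-a|+L|u-u'| .
\end{equation}
Let $F$ and $F_n$ be the true and empirical distribution functions of the utilities $u_t=x_t^\top\theta_0$, $t\le n$. With probability at least $1-2T^{-2}$, we have $\|F_n-F\|_\infty\le\sqrt{(\ln T)/n}$. Integration by parts then gives, for all $g\in\mathcal G$ at once,
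\[
\Big|\frac1n\sum_{t\le n}h_g(u_t,a)-H(g)\Big|
=\Big|\int_\mU\partial_uh_g(u,a)\,(F_n-F)(u)\,\mathrm du\Big|
\le L|\mU|\sqrt{\frac{\ln T}{n}} .
\]
Together with \eqref{eq:est} and \eqref{eq:lip}, this yields $\sup_{\mathcal G}|\widehat H-H|=O(\epsilon)$. Hence $H(\widehat g)\ge R(\delta_0)-O(\epsilon)$.

Finally, the price $\widehat g(x^\top\widetilde\theta)$ is within $2\delta_0D\epsilon$ of $\widehat g(x^\top\theta_0)$, and each $r_u$ is $L_f(1+a)$-Lipschitz. So each period after exploration costs $O(\epsilon)$, while each exploration period costs at most $1$. Therefore
\[
\Reg_T\le n+O(T\epsilon)=O\big(T^{2/3}\sqrt{\ln T}\big),
\]
which completes the proof. \qed

\end{document}
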